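# Lower bounds for submodular connection costs beyond tree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamir proved that the diameter and the length of a facility on a tree are submodular on intersecting pairs. We ask how closely a function with this property, defined on all nonempty node sets, can follow these costs on other networks. On $n$-node networks with a bounded doubling constant, the diameter can always be matched within a factor $O(\sqrt{\log n})$. We construct such networks, with unit edges and degrees at most 8, on which a factor $\Omega(\sqrt{\log n})$ is necessary. This holds even if the function only has to lie between the diameter and a multiple of the Steiner length. For the diameter on general networks we prove a lower bound of $\Omega(\log n/\sqrt{\log\log n})$, against a known upper bound of $O(\log n)$.

## Introduction

In many location models the selected sites must be linked to each other, and the objective includes a charge for doing so. Two standard charges are the length of a shortest connecting tree and the largest distance between two sites. Tamir [16] showed that on a tree graph both are submodular on intersecting pairs of facilities. He used this, with similar results for set-up and transportation costs, to unify a range of subtree location problems. Puerto and Tamir [15] later treated ordered median objectives.

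In this paper we study how much of this property survives on other networks, when the true charge may be replaced by a submodular function that is correct up to a factor $C$. A natural class to examine is that of doubling networks, in which every ball is covered by a bounded number of balls of half the radius. It contains the grids of fixed dimension, where the sum of the coordinate ranges is submodular and approximates the diameter within a constant factor.

Isotone functions that are submodular on intersecting pairs and vanish on singletons are studied by Bryant and Tupper [1] as submodular diversities. Herer [6] showed that traveling salesman tour lengths have no constant factor submodular approximation. Hutter [7, Proposition 31] used submodular inequalities to show that a certain six-point metric is not exactly an entropy distance. On the positive side, Jozefiak and Shepherd [8, Theorem 1.3] proved that the diameter in any $n$-point metric is within a factor $O(\log n)$ of a sum of diameters taken on paths. Such a sum is submodular.

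Much more is known if only sums of this kind are allowed, since they induce $\ell_1$ metrics. Cheeger and Kleiner [2] showed that doubling metrics can require unbounded distortion in $\ell_1$. The lower bound was raised to a small power of $\log n$ in [3], to $\Omega(\sqrt{\log n/\log\log n})$ by Lee and Sidiropoulos [11], and to the optimal $\Omega(\sqrt{\log n})$ by Naor and Young [14]. These proofs decompose an $\ell_1$ metric into cuts and study the shape of a cut. A general submodular function has no such decomposition, and lower bounds for $\ell_1$ need not apply to it. Indeed, there are networks that require distortion $\Omega(\log n)$ in $\ell_1$, although their diameter has a constant factor submodular approximation (Proposition 2.9).

Our results are the following.

(1) There are doubling networks, with unit edges and degrees at most 8, on which a submodular function lying between the diameter and $C$ times the Steiner length must have $C=\Omega(\sqrt{\log n})$. For isotone functions, only the values on singletons and pairs need to be constrained.

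(2) This order is optimal. For each fixed doubling constant, the diameter has a submodular approximation with factor $O(\sqrt{\log n})$.

(3) On general networks, approximating the diameter can require a factor $\Omega(\log n/\sqrt{\log\log n})$. Thus, in the worst case, arbitrary submodular functions improve on the bound of [8] by a factor of at most $O(\sqrt{\log\log n})$.

In (1)–(3) the function is defined on all nonempty sets of sites. A slightly weaker version of (3) needs much less.

(4) A factor $\Omega(\log n/\log\log n)$ can be necessary for the diameter even if the function is defined only on connected subgraphs, and submodularity is required only when the intersection is connected.

The main result is (1). Its networks are a variant of those of Lee and Sidiropoulos [11], which are two-dimensional relatives of Laakso's space [9]. Summing the slack in the triangle inequality over scales is also a known device, called coarse differentiation (see [10]). The new step is Lemma 2.3, which replaces the analysis of cuts by a comparison of marginal costs.

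## 1. The formal model

A *network* is a finite connected graph $G=(V,E)$ with positive edge lengths. Let $d$ be its distance function. For a nonempty $A\subseteq V$, let $\operatorname{diam}(A)$ be the largest distance between two nodes of $A$. Let $\operatorname{len}(A)$, the *Steiner length*, be the least total length of a connected subgraph containing $A$. Then $\operatorname{diam}(A)\le\operatorname{len}(A)$, with equality when $|A|\le2$. The network is *$\beta$-doubling* if, for every $r$, each ball of radius $r$ in $V$ is covered by $\beta$ balls of radius $r/2$.

Let $f$ be a real function on the nonempty finite subsets of some ground set. It is *isotone* if $A\subseteq B$ implies $f(A)\le f(B)$. As in [16], we call it *submodular* if

$$f(A\cup B)+f(A\cap B)\le f(A)+f(B)\qquad\text{whenever }A\cap B\ne\emptyset. \tag{1.1}$$

Define $\kappa(G)$ to be the least $C$ for which some submodular $f$ satisfies

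$$\operatorname{diam}(A)\le f(A)\le C\operatorname{diam}(A)\qquad\text{for all nonempty }A\subseteq V. \tag{1.2}$$

On a tree, diam and len are submodular. To see this, let $T(A)$ be the smallest subtree containing $A$. If $A$ meets $B$, then $T(A\cup B)=T(A)\cup T(B)$ and $T(A\cap B)\subseteq T(A)\cap T(B)$. The claim therefore follows from [16, Proposition 2.1 and Theorem 2.6]. In particular, $\kappa=1$ for every tree with at least one edge.

For nonempty $A$, the *marginal cost* of $B$ given $A$ is $f(B\mid A)=f(A\cup B)-f(A)$. We omit braces when listing elements. If $f$ is isotone and submodular, then $f(B\mid A)$ is nonnegative, nondecreasing in $B$ and nonincreasing in $A$. The identity $f(B\cup B'\mid A)=f(B\mid A)+f(B'\mid A\cup B)$ then gives

$$f(B\cup B'\mid A)\le f(B\mid A)+f(B'\mid A), \tag{1.3}$$

$$f(B'\mid A)\le f(B\mid A)+f(B'\mid B). \tag{1.4}$$

We will use two operations. First, if $f$ is isotone and submodular and $\iota$ is any map into its ground set, then the *pullback* $A\mapsto f(\iota(A))$ is isotone and submodular. This is because $\iota$ preserves unions and $\iota(A\cap B)\subseteq\iota(A)\cap\iota(B)$. For example, the *range* $\max_A\xi-\min_A\xi$ of a function $\xi:V\to\mathbb R$ is a pullback of the diameter on a path.

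Second, for a submodular $f$ on $V$ put

$$f^{\uparrow}(A)=\min\{f(B)\mid A\subseteq B\subseteq V\}. \tag{1.5}$$

This function is isotone. Applying (1.1) to the minimizing sets shows that it is submodular. If $f\ge\operatorname{diam}$, then $\operatorname{diam}\le f^\uparrow\le f$. Hence $f$ may be assumed isotone in (1.2).

## 2. Submodularity properties beyond trees

Constants in $O$, $\Omega$ and $\Theta$ are absolute throughout this section.

### 2.1. *The networks*

Fix an integer $J\ge1$. Let $M$ be the power of 3 with $\sqrt J\le M<3\sqrt J$, and put

$$s_j=3^jM\quad(j=0,\dots,J-1),\qquad N=3^{J+1}M.$$

Consider the torus $\mathbb Z_N^2$, in which each point is adjacent to its four grid neighbours. For every power $s$ of 3 with $1\le s\le N$, partition the torus in the standard way into $s\times s$ squares, called *$s$-cells*. Each $3s$-cell consists of nine $s$-cells. The central $s_j$-cell of a $3s_j$-cell is called a *deck of level $j$*.

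The network $G_J$ is obtained by doubling every deck. Formally, a node is a pair $(x,\ell)$, where $x\in\mathbb Z_N^2$ and $\ell$ assigns a label 0 or 1 to each deck containing $x$. We say that this node lies *above* $x$. Nodes $(x,\ell)$ and $(y,\ell')$ are joined by a unit edge if $x$ and $y$ are adjacent, and $\ell,\ell'$ agree on all decks containing both points.

A labelling of all the decks selects one node $\pi(x)$ above each point $x$. We call the map $\pi$ a *sheet*. A sheet sends adjacent points to adjacent nodes, and every node lies on some sheet.

**Proposition 2.1.** *The graph $G_J$ is connected, has degrees at most 8, and is $\beta_0$-doubling for an absolute constant $\beta_0$. Its number of nodes $n$ satisfies $\log n=\Theta(J)$.*

**Proof.** A point lies in at most $J$ decks, so $N^2\le n\le2^JN^2$.

Let $x,y$ be adjacent points, and suppose that a deck of side $s$ contains exactly one of them. Then they lie in different $s$-cells of the same $3s$-cell. This determines both $s$ and the deck. Thus at most one deck separates $x$ from $y$. A node above $x$ therefore has at most two neighbours above $y$, which gives the degree bound.

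An *$s$-block* is the set of nodes above one $s$-cell $Q$ that have prescribed labels on the decks of side at least $s$ containing $Q$. A corner $q$ of $Q$ lies in no deck of side less than $s$, so the block has exactly one node above $q$. Every node of the block reaches that node along a sheet in at most $2s$ steps. Hence an $s$-block has diameter at most $4s$. All nodes form a single $N$-block, so $G_J$ is connected. A 1-block is a single node, and for $s\ge3$ an $s$-block is a union of at most ten $(s/3)$-blocks.

We claim that a ball of radius $s$ meets at most $9\cdot2^{12}$ of the $s$-blocks. This is clear for $s=N$. Otherwise, all paths of length at most $s$ from the centre stay above a $3\times3$ array of $s$-cells. Along these paths, the label of a deck containing the whole array cannot change. A deck of side at least $s$ that contains only part of the array separates one of its 12 pairs of neighbouring cells. By the observation above, there are at most 12 such decks. This proves the claim.

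Now consider a ball of radius $r\ge1$; smaller balls are single nodes. Let $s$ be the least power of 3 with $s\ge\min\{r,N\}$, so that $s<3r$. Cover the ball by at most $9\cdot2^{12}$ of the $s$-blocks, and split them three times, stopping at single nodes. Each resulting set has diameter at most $4s/27<r/2$. Thus we may take $\beta_0=9\cdot2^{12}\cdot10^3$. □

Choose, independently and uniformly at random, a point $z$ of the torus, a sheet $\pi$, and a vector $e\in\{(1,0),(0,1)\}$. Let $\pi_j$ be the sheet obtained from $\pi$ by reversing the label of the level $j$ deck containing $z$. If there is no such deck, let $\pi_j=\pi$. The triples $(z,\pi,\pi_j)$ and $(z,\pi_j,\pi)$ have the same distribution.

With probability $1/9$ the point $z$ lies in a deck $Q$ of level $j$. Every path from $\pi(z)$ to $\pi_j(z)$ must then visit a node that is not above $Q$. At least a ninth of the points of $Q$ have distance at least $s_j/3$ from its complement. Therefore

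$$\Pr\left[d(\pi(z),\pi_j(z))\ge\tfrac23s_j\right]\ge\tfrac1{81}. \tag{2.1.1}$$

### 2.2. *An inequality for marginal costs*

Let $f$ be isotone and submodular on the nodes of $G_J$. Define

$$\lambda(f)=\mathbb E\,f\big(\pi(z+e)\mid\pi(z)\big),\qquad \delta_j(f)=\frac1{s_j}\,\mathbb E\,f\big(\pi_j(z)\mid\pi(z)\big). \tag{2.2.1}$$

The first quantity is the mean marginal cost of an edge. The second measures how well $f$ distinguishes the two copies of a deck of level $j$. We will bound $\sum_j\delta_j(f)$ in terms of $\lambda(f)$.

In the next two lemmas we assume that $\lambda(f)\le1/2$. By subtracting a constant from $f$, we also assume that $\mathbb E f(\pi(z))=0$.

Let $o$ be the origin of $\mathbb Z^2$, and adjoin to $\mathbb Z^2$ a new element $o'$. Define random maps into the nodes of $G_J$ by

$$\iota_j(x)=\pi(z+3^jx)\quad(x\in\mathbb Z^2),\qquad \iota_j(o')=\pi_j(z).$$

For a nonempty finite $A\subseteq\mathbb Z^2\cup\{o'\}$ put

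$$\Phi(A)=\sum_{j=0}^{J-1}3^{-j}\,\mathbb E f(\iota_j(A)).$$

As a nonnegative combination of pullbacks, $\Phi$ is isotone and submodular. It vanishes on singletons, and its restriction to $\mathbb Z^2$ is invariant under translations. Moreover,

$$\Phi(o,o')=M\sum_{j=0}^{J-1}\delta_j(f). \tag{2.2.2}$$

We write $\|\cdot\|$ for the $\ell_1$ norm. Call a point $p\in\mathbb Z^2$ *remote* if $M\le\|p\|_\infty\le2M$. The important feature of the next lemma is that the factor $J$ appears only in its first part.

**Lemma 2.2.** *Let $p,q\in\mathbb Z^2$, and let $A\subseteq\mathbb Z^2$ be finite and nonempty. Then:*

(a) $\Phi(q\mid p)=\Phi(p,q)\le J\|p-q\|$.

(b) $|\Phi(3A)-3\Phi(A)|\le3(|A|-1)\max_{x,y\in A}\|x-y\|$.

(c) $\Phi(q\mid p,\,3q-2p)\le3\|q-p\|$.

(d) *If $p$ is remote, then* $\Phi(o'\mid p,\,-2p)\le3\|p\|$.

**Proof.** Put $F(A)=\mathbb Ef(\pi(z+A))$. This function is isotone, submodular and translation invariant, and it vanishes on singletons. On a pair of adjacent points its value is at most $2\lambda(f)\le1$. By (1.4), $F(p,q)\le\|p-q\|$. By (1.3),

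$$0\le F(A)\le(|A|-1)\max_{x,y\in A}\|x-y\|.$$

Since $\Phi(A)=\sum_j3^{-j}F(3^jA)$, part (a) follows. Part (b) follows from the telescoping identity

$$\Phi(3A)-3\Phi(A)=3\big(3^{-J}F(3^JA)-F(A)\big).$$

For (c), let $w=q-p$. Submodularity and translation invariance give $\Phi(p,p+w,p+2w,p+3w)\le3\Phi(o,w)$. Hence, by (b),

$$\Phi(q\mid p,p+3w)\le3\Phi(o,w)-\Phi(o,3w)\le3\|w\|.$$

For (d), each of the vectors $3^jp$ and $-2\cdot3^jp$ has a coordinate whose absolute value is between $s_j$ and $4s_j$. Since $N\ge9s_j$, neither $z+3^jp$ nor $z-2\cdot3^jp$ lies in the $s_j$-cell of $z$. The sheets $\pi$ and $\pi_j$ therefore agree at these two points, and

$$\iota_j(\{o',p,-2p\})=\pi_j\big(z+3^j\{o,p,-2p\}\big).$$

The pair $(z,\pi_j)$ is distributed as $(z,\pi)$, so $\Phi(o',p,-2p)=\Phi(o,p,-2p)$. Now apply (c) with $q=o$. □

Next we show that sliding a new site through remote points hardly lowers the marginal cost of $o'$. The idea is to enlarge the current set by a factor 3 about the moving site. By (b), this leaves the cost per unit of motion almost unchanged. By (c) and (d), the enlarged set has almost paid for both the current set and $o'$.

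**Lemma 2.3.** *Let $A\subseteq\mathbb Z^2$ consist of at most four points, each of maximum norm at most $2M$, and suppose that $o,a\in A$. Let $v\in\mathbb Z^2$ be a unit vector, let $m\in\{M,3M\}$, and put $p_t=a+tv$. If $p_0,\dots,p_m$ are remote, then*

$$\Phi(o'\mid A)\le\Phi(o'\mid A\cup\{p_m\})+O(J).$$

**Proof.** For integers $t\ge0$ define

$$A_t=A\cup\{p_t\},\qquad \varphi(t)=\Phi(A_t),\qquad \psi(t)=\Phi(A_t\cup\{o'\}),\qquad \rho(t)=\Phi(o,tv).$$

Since $A_0=A$, we have to prove that

$$\varphi(m)-\varphi(0)\le\psi(m)-\psi(0)+O(J). \tag{2.2.3}$$

We do so by estimating, from both sides, the sum of the marginal costs

$$h_t=\Phi\big(p_{t+3}\mid A_t\cup\{o'\}\big),\qquad t=0,\dots,m-1.$$

For the lower estimate, let $D_t=3A_t-2p_t$. This set contains $p_t$ and the point $3q-2p_t$ for every $q\in A$. In particular it contains $-2p_t$. By (1.3) and Lemma 2.2(c),(d),

$$\Phi(A_t\cup\{o'\}\mid D_t)\le3\|p_t\|+\sum_{q\in A}3\|q-p_t\|=O(M).$$

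Therefore (1.4) gives $h_t\ge\Phi(p_{t+3}\mid D_t)-O(M)$.

The sets $D_t$ and $D_t\cup\{p_{t+3}\}$ are translates of $3A_t$ and $3(A_t\cup\{p_{t+1}\})$, respectively. Using Lemma 2.2(b) twice, and then isotonicity, we get

$$\Phi(p_{t+3}\mid D_t)\ge3\Phi(p_{t+1}\mid A_t)-O(M)\ge3\big(\varphi(t+1)-\varphi(t)\big)-O(M).$$

Since $mM=O(J)$, summation yields

$$\sum_{t=0}^{m-1}h_t\ge3\big(\varphi(m)-\varphi(0)\big)-O(J). \tag{2.2.4}$$

For the upper estimate, use $a\in A$ and $\Phi(a,p_t,p_{t+3})\le\rho(t)+3\rho(1)$ to obtain

$$
\begin{aligned}
h_t&=\psi(t+3)-\psi(t)+\Phi\big(p_t\mid A_{t+3}\cup\{o'\}\big)\\
&\le\psi(t+3)-\psi(t)+\Phi(p_t\mid a,p_{t+3})\\
&\le\psi(t+3)-\psi(t)+\rho(t)-\rho(t+3)+3\rho(1).
\end{aligned}
$$

The sum telescopes, leaving the values of $\psi$ and $\rho$ at $0,1,2$ and at $m,m+1,m+2$. By Lemma 2.2(a), adding $p_{t+1}$ to a set containing $p_t$ costs at most $J$, and conversely. Hence each of $\psi$ and $\rho$ changes by at most $J$ when $t$ changes by 1. As $\rho(0)=0$, it follows that

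$$\sum_{t=0}^{m-1}h_t\le3\big(\psi(m)-\psi(0)\big)+3\big(m\rho(1)-\rho(m)\big)+O(J). \tag{2.2.5}$$

Finally, Lemma 2.2(b) gives $\rho(t)/t-\rho(3t)/(3t)\le1$ for $t\ge1$. Since $m$ is a power of 3,

$$m\rho(1)-\rho(m)\le m\log_3m=O(J).$$

Thus (2.2.4) and (2.2.5) imply (2.2.3). □

**Theorem 2.4.** *There is an absolute constant $c_0$ such that every isotone submodular function $f$ on the nodes of $G_J$ satisfies*

$$\sum_{j=0}^{J-1}\delta_j(f)\le c_0\sqrt J\,\lambda(f).$$

**Proof.** Both sides are homogeneous in $f$. It is enough to show that the left side is $O(\sqrt J)$ whenever $\lambda(f)\le1/2$.

Let $a=(M,0)$ and $b=-2a$. Every lattice point on the route

$$a=(M,0)\ \to\ (M,M)\ \to\ (-2M,M)\ \to\ (-2M,0)=b$$

is remote, and its three segments have lengths $M$, $3M$ and $M$. Starting from $A=\{o,a\}$, apply Lemma 2.3 to each segment in turn. The final set contains $a$ and $b$, so Lemma 2.2(d) gives

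$$\Phi(o'\mid o,a)\le\Phi(o'\mid a,b)+O(J)=O(J).$$

Following the route backwards from $\{o,b\}$ gives $\Phi(o'\mid o,b)=O(J)$ in the same way. By submodularity and isotonicity,

$$
\begin{aligned}
\Phi(o,o')&\le\Phi(o,o',a)+\Phi(o,o',b)-\Phi(a,b)\\
&\le\Phi(o,a)+\Phi(o,b)-\Phi(a,b)+O(J).
\end{aligned}
$$

Translation invariance and (1.4) give $\Phi(o,b)\le2\Phi(o,a)$. Lemma 2.2(b) gives $\Phi(a,b)=\Phi(o,3a)\ge3\Phi(o,a)-3M$. Hence $\Phi(o,o')=O(J)$. By (2.2.2),

$$\sum_j\delta_j(f)=O(J/M)=O(\sqrt J).\qquad\square$$

### 2.3. *Doubling networks*

The lower bound now follows by comparing Theorem 2.4 with (2.1.1).

**Theorem 2.5.** *Let $f$ be a submodular function on the nonempty node sets of $G_J$, and let $n$ be the number of nodes. Each of the following conditions implies $C=\Omega(\sqrt{\log n})$.*

(i) *$f$ is isotone, and $d(u,v)\le f(u\mid v)+f(v\mid u)\le C\,d(u,v)$ for all nodes $u,v$.*

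(ii) *$\operatorname{diam}(A)\le f(A)\le C\operatorname{len}(A)$ for all nonempty $A$.*

*In particular, $\kappa(G_J)=\Omega(\sqrt{\log n})$.*

**Proof.** Assume (i). Then $\lambda(f)\le C$. The symmetry between $\pi$ and $\pi_j$, together with (2.1.1), gives

$$\delta_j(f)\ge\frac1{2s_j}\,\mathbb E\,d(\pi(z),\pi_j(z))\ge\frac1{243}.$$

Theorem 2.4 yields $C\ge\sqrt J/(243c_0)$, and $J=\Theta(\log n)$.

Assume (ii). The function $f^\uparrow$ of (1.5) vanishes on singletons and satisfies $d(u,v)\le f^\uparrow(u,v)\le C\,d(u,v)$. Hence $f^\uparrow/2$ satisfies (i). The last assertion holds because $\operatorname{diam}\le\operatorname{len}$. □

The matching upper bound combines two known results. The first is due to Gupta, Krauthgamer and Lee [5]. Every $\beta$-doubling metric on $n\ge2$ points has a map $\xi$ into a Euclidean space such that

$$\frac{d(u,v)}{c_\beta\sqrt{\log n}}\le\|\xi(u)-\xi(v)\|_2\le d(u,v), \tag{2.3.1}$$

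where $c_\beta$ depends only on $\beta$.

The second is Dudley's inequality [4]. Let $(X_u)_{u\in A}$ be a centred Gaussian process on a finite metric space, with $\mathbb E(X_u-X_v)^2\le d(u,v)^2$. Then

$$\mathbb E\max_{u\in A}X_u=O\Big(\int_0^\infty\sqrt{\log\mathcal N(A,r)}\,dr\Big),$$

where $\mathcal N(A,r)$ is the least number of balls of radius $r$, centred in $A$, that cover $A$.

**Theorem 2.6.** *Every $\beta$-doubling network $G$ with $n\ge2$ nodes satisfies $\kappa(G)\le c'_\beta\sqrt{\log n}$, where $c'_\beta$ depends only on $\beta$.*

**Proof.** Take $\xi$ as in (2.3.1) and a standard Gaussian vector $\gamma$. Put $X_u=\langle\gamma,\xi(u)\rangle$, and consider the mean width

$$f(A)=\mathbb E\Big[\max_{u\in A}X_u-\min_{u\in A}X_u\Big].$$

It is an average of ranges, so it is submodular.

Let $A$ have diameter $\Delta>0$, attained by $u$ and $v$. Then

$$f(A)\ge\mathbb E|X_u-X_v|\ge\sqrt{2/\pi}\;\frac{\Delta}{c_\beta\sqrt{\log n}}.$$

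We have $\mathcal N(A,r)=1$ for $r\ge\Delta$. For $r<\Delta$, the doubling property gives $\mathcal N(A,r)\le\beta^{\lceil\log_2(2\Delta/r)\rceil}$. Dudley's inequality therefore yields $f(A)=O(\Delta\sqrt{\log\beta})$. A suitable multiple of $f$ satisfies (1.2) with the stated factor. □

### 2.4. *General networks*

Without a bound on the doubling constant, the diameter is harder to approximate. We use the *strong product* of $k$ copies of a graph. Its nodes are the $k$-tuples of nodes. Two distinct tuples are joined by a unit edge if they are equal or adjacent in every coordinate. The distance between two tuples is the largest of their coordinate distances. A product of $k$ edges thus has diameter 1, but we will see that submodularity forces the costs of its $k$ directions to add up.

**Theorem 2.7.** *Let $J$ be even, let $k=3^{J/2-1}$, and let $H$ be the strong product of $k$ copies of $G_J$. If $n$ is the number of nodes of $H$, then*

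$$\kappa(H)=\Omega\big(\log n/\sqrt{\log\log n}\big).$$

**Proof.** We have $\log n=\Theta(kJ)$ and $\log\log n=\Theta(J)$. Let $f$ be an isotone submodular function satisfying (1.2) on $H$. It suffices to prove $C=\Omega(k\sqrt J)$, so we may assume that $C\le k\sqrt J$.

Let $(u_1,v_1),\dots,(u_k,v_k)$ be independent copies of the random edge $(\pi(z),\pi(z+e))$, and put $E_i=\{u_i,v_i\}$. For $i=0,\dots,k$ define

$$\mu_i=\mathbb E\,f\big(E_1\times\dots\times E_i\times\{u_{i+1}\}\times\dots\times\{u_k\}\big).$$

By (1.2), $\mu_0=0$ and $\mu_k\le C$. For $i\ge1$ and a nonempty node set $A$ of $G_J$, put

$$g_i(A)=\mathbb E\,f\big(E_1\times\dots\times E_{i-1}\times A\times\{u_{i+1}\}\times\dots\times\{u_k\}\big).$$

This function is isotone and submodular. By independence, $\lambda(g_i)=\mu_i-\mu_{i-1}$.

For all nodes $u,v$ of $G_J$, (1.2) gives $g_i(u)\le C$ and $g_i(u,v)\ge d(u,v)$. Hence

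$$g_i(v\mid u)\ge\max\{0,\,d(u,v)-C\}.$$

If $j\ge J/2$, then $s_j\ge3k\sqrt J\ge3C$, and (2.1.1) implies $\delta_j(g_i)\ge1/243$. There are $J/2$ such levels. Theorem 2.4 now gives $\mu_i-\mu_{i-1}\ge\sqrt J/(486c_0)$. Summing over $i$, we obtain

$$C\ge\mu_k\ge k\sqrt J/(486c_0).\qquad\square$$

The proofs so far apply (1.1) to disconnected sets. Using a path in place of $G_J$ avoids this, at a small loss in the bound. In the next theorem, unions and intersections of subgraphs are taken on both nodes and edges, as in [16].

**Theorem 2.8.** *Let $H$ be the strong product of $k\ge2$ copies of the path on $\{0,\dots,k\}$, so that $n=(k+1)^k$. Let $f$ be defined on the nonempty connected subgraphs of $H$. Suppose that $f$ satisfies (1.2) on these subgraphs, and (1.1) for pairs whose intersection is nonempty and connected. Then*

$$C\ge k/2=\Omega(\log n/\log\log n).$$

**Proof.** We use only subgraphs induced by products of intervals. Their diameters are the same whether measured internally or in $H$.

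Choose $x_1,\dots,x_k$ independently and uniformly from $\{0,\dots,k-1\}$. Let $\mu_i$ be the expected value of $f$ on

$$\prod_{h\le i}\{x_h,x_h+1\}\times\prod_{h>i}\{x_h\}.$$

Again $\mu_0=0$ and $\mu_k\le C$.

Fix $i\ge1$ and all $x_h$ with $h\ne i$. Let $Q[s,t]$ be the subgraph obtained by replacing the $i$th factor with $\{s,\dots,t\}$. The subgraphs $Q[0,t]$ and $Q[t,t+1]$ have union $Q[0,t+1]$ and connected intersection $Q[t,t]$. Adding the corresponding inequalities (1.1) gives

$$\sum_{t=0}^{k-1}\big(f(Q[t,t+1])-f(Q[t,t])\big)\ge f(Q[0,k])-f(Q[0,0])\ge k-C.$$

Averaging yields $\mu_i-\mu_{i-1}\ge1-C/k$. Therefore $C\ge\mu_k\ge k-C$. □

We end by showing that large $\ell_1$ distortion does not force a large value of $\kappa$.

**Proposition 2.9.** *If $G$ has unit edges, finite girth $g$ and diameter $\Delta$, then $\kappa(G)\le4\Delta/g$.*

**Proof.** Put $f(A)=\min\{\operatorname{diam}(A),g/4\}$, and let $w\in A\cap B$. If $\operatorname{diam}(A)\ge g/4$, then $f(A\cup B)=f(A)$ and $f(A\cap B)\le f(B)$, so (1.1) holds. The same applies with $A$ and $B$ interchanged.

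Otherwise, take a shortest path tree rooted at $w$. The tree path between two nodes of $A\cup B$ has length less than $g/2$. It is a shortest path in $G$, since a shorter one would produce a cycle of length less than $g$. The diameter therefore satisfies (1.1) for $A$ and $B$, by the tree case. Passing to $f$ can only decrease the left side and does not change the right side.

Since $\Delta\ge g/4$, the function $(4\Delta/g)f$ satisfies (1.2) with $C=4\Delta/g$. □

The Ramanujan graphs of fixed degree in [13] have girth and diameter of order $\log n$, so $\kappa$ is bounded on them. Being expanders, they require distortion $\Omega(\log n)$ in $\ell_1$ [12].

## 3. Concluding remarks

For each fixed $\beta\ge\beta_0$, Theorems 2.5 and 2.6 show that the largest value of $\kappa$ on $\beta$-doubling networks with at most $n$ nodes has order $\sqrt{\log n}$. Like the results of [16], our bounds concern one function on a whole intersecting family. They are not bounds on running time. If all facilities must contain a fixed depot, the largest distance to the depot is submodular and approximates the diameter within a factor 2 on every network.

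Theorem 2.5(i) also applies outside location theory. The joint entropy of discrete random variables $Y_v$ of finite entropy is isotone and submodular. Hence $G_J$ requires distortion $\Omega(\sqrt{\log n})$ in the distance $H(Y_u\mid Y_v)+H(Y_v\mid Y_u)$. The same holds for the distance $\operatorname{rank}(Y_u-Y_v)$ between matrices over any field. There one takes $f(A)$ to be half the dimension of the span of the rows of all $Y_u-Y_v$ with $u,v\in A$. Taking half a sum of ranges gives an elementary proof of the optimal $\ell_1$ lower bound for doubling metrics, first obtained in [14] from a Heisenberg group.

Two questions remain. The first is whether the factor $\sqrt{\log\log n}$ in Theorem 2.7 can be removed. The second is whether $\kappa$ is bounded on planar networks, or at least on series-parallel networks. Our construction attaches several sheets along a common boundary and does not settle these cases.

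## References

[1] D. Bryant and P.F. Tupper, Submodular and strongly submodular functions and diversities, arXiv:2608.11468 (2026).

[2] J. Cheeger and B. Kleiner, Differentiating maps into $L^1$, and the geometry of BV functions, Ann. of Math. 171 (2010) 1347–1385.

[3] J. Cheeger, B. Kleiner and A. Naor, Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$, Acta Math. 207 (2011) 291–373.

[4] R.M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, J. Funct. Anal. 1 (1967) 290–330.

[5] A. Gupta, R. Krauthgamer and J.R. Lee, Bounded geometries, fractals, and low-distortion embeddings, in: Proc. 44th IEEE Symposium on Foundations of Computer Science (2003) 534–543.

[6] Y.T. Herer, Submodularity and the traveling salesman problem, European J. Oper. Res. 114 (1999) 489–508.

[7] M. Hutter, Properties of algorithmic information distance, arXiv:2507.21988 (2025).

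[8] A.D. Jozefiak and F.B. Shepherd, Diversity embeddings and the hypergraph sparsest cut, arXiv:2303.04199 (2023).

[9] T.J. Laakso, Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$, Bull. London Math. Soc. 34 (2002) 667–676.

[10] J.R. Lee and P. Raghavendra, Coarse differentiation and multi-flows in planar graphs, Discrete Comput. Geom. 43 (2010) 346–362.

[11] J.R. Lee and A. Sidiropoulos, Near-optimal distortion bounds for embedding doubling spaces into $L_1$, in: Proc. 43rd ACM Symposium on Theory of Computing (2011) 765–772.

[12] N. Linial, E. London and Y. Rabinovich, The geometry of graphs and some of its algorithmic applications, Combinatorica 15 (1995) 215–245.

[13] A. Lubotzky, R. Phillips and P. Sarnak, Ramanujan graphs, Combinatorica 8 (1988) 261–277.

[14] A. Naor and R. Young, Vertical perimeter versus horizontal perimeter, Ann. of Math. 188 (2018) 171–279.

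[15] J. Puerto and A. Tamir, Locating tree-shaped facilities using the ordered median objective, Math. Programming 102 (2005) 313–338.

[16] A. Tamir, A unifying location model on tree graphs based on submodularity properties, Discrete Appl. Math. 47 (1993) 275–283.
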